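# The sharp trade-off between posterior contraction and high-order coverage for population quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For iid data with a positive $s$-Hölder density on $[0,1]$, we determine how accurate one-sided credible bounds for quantiles can be when the posterior must also estimate the density. Coverage error means the worst case over nominal levels and central quantiles. Suppose posterior draws estimate the distribution function at the root-$n$ rate and have expected total variation error $O(n^{-a})$, with $0<a\le s/(2s+1)$. Whatever the prior, the coverage error cannot then be $O(n^{-b})$ at every such density if $b>(s+1)(1-2a)-1/2$. Conversely, for $a<s/(2s+1)$, each smaller $b$ is attained by a proper, though artificial, prior that does not depend on the sample size, quantile, or level. For $s\le1$, a conjugate histogram prior depending on $n$ attains the boundary up to logarithms. With Lipschitz densities it can reproduce, up to logarithms, the $n^{-3/2}$ accuracy of the smoothed Bayesian bootstrap.

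*Keywords and phrases:* Bayesian bootstrap, Bernstein–von Mises theorem, probability matching prior, undersmoothing

*MSC subject classifications:* Primary 62G15, secondary 62G20, 62F15

## 1 Introduction

We ask how closely a nonparametric Bayesian can agree with a frequentist about population quantiles. Kaplan and Hofmann (2019) show that agreement can extend well beyond first order. For a twice continuously differentiable density, the continuity-corrected Bayesian bootstrap (CCBB) of Banks (1988) has coverage error $O(n^{-3/2}[\log n]^3)$, against $O(n^{-1/2})$ for the Bayesian bootstrap of Rubin (1981). However, the CCBB is not obtained from a prior by Bayes' rule, and its draws fluctuate between consecutive observations instead of converging to the true density. Either feature might be the source of its accuracy.

We show that Bayes' rule costs nothing in the exponent of the coverage error, whereas density estimation has a price that can be computed. Consider positive $s$-Hölder densities on $[0,1]$ and posteriors that estimate the distribution function at the root-$n$ rate. Measure coverage error by the worst one-sided error over levels and central quantiles. If the expected total variation error of a posterior draw is $O(n^{-a})$, with $0<a<s/(2s+1)$, then the supremum of the coverage exponents attainable at all such densities is

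$$b_s(a)=(s+1)(1-2a)-\tfrac12. \tag{1}$$

No data-dependent distribution does better (Theorem 1), and fixed proper priors come arbitrarily close (Theorem 2).

For $s=2$, a posterior with the minimax density rate $n^{-2/5}$ therefore cannot have coverage exponent above $1/10$. This is far worse than Rubin's unsmoothed method. Yet some proper prior has coverage error $O(n^{-5/2+\epsilon})$, beyond the rate established for the CCBB, while its posterior still converges in total variation.

The prior of Theorem 2 is built to show that (1) is sharp, and is not meant for data analysis. For $s\le1$, Theorem 3 gives a usable alternative: a Dirichlet histogram with one extra prior observation, placed outside the data range on a side selected by a nuisance parameter.

Several literatures are related. Probability matching priors originate with Welch and Peers (1963), and their theory is mostly parametric (Datta and Mukerjee, 2004). Duanmu, Roy, and Smith (2020) study existence on compact parameter spaces. Hill (1968) shows that no countably additive prior makes the next observation exactly equally likely to fall in each gap between order statistics, as the CCBB does. Meeden (1993) gives a stepwise Bayes procedure on a grid, supported by simulations.

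Nonparametric Bernstein–von Mises theorems give first-order validity for the distribution function, even with priors that estimate the density at the optimal rate (Castillo and Nickl, 2014; Castillo and Rousseau, 2015). Yang, Cheng, and Dunson (2015) and Rosa (2026) bound the remainders in semiparametric theorems of this type from above. The bound of Yang et al. improves as the nuisance posterior contracts faster. For the whole family of quantiles, we find that the best coverage accuracy moves in the opposite direction. To our knowledge, neither a lower bound of this kind over all priors nor a matching construction was previously available.

The closest impossibility results concern the plug-in property (Bickel and Ritov, 2003; Ritov et al., 2014). There, optimal nonparametric estimation conflicts with root-$n$ estimation of *all* bounded linear functionals. For distribution functions there is no such first-order conflict, and the obstruction appears only at higher order. Our proof uses a change-of-expectation argument in the spirit of the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). The constructions borrow further ideas, credited in Section 4.

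Section 2 defines the criteria. Section 3 gives the lower bound, and Section 4 gives the priors. Section 5 lists remaining questions. Proofs are in Appendix A.

**Notation** The standard normal CDF and PDF are $\Phi$ and $\phi$, and $z_\alpha=\Phi^{-1}(\alpha)$. The empirical CDF is $F_n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $\tilde O(x)$ for a term bounded by $Cx(\log n)^C$, outside an event of negligible probability if the term is random. We write $x\ll y$ if $x=O(n^{-c}y)$ for some $c>0$. Positive constants $c,C$ may change between occurrences. They never depend on $n$, the quantile index, or the nominal level.

## 2 Setup

Fix $s>0$ and let $d=\lceil s\rceil-1$. The Banach space $C^s$ consists of functions on $[0,1]$ whose $d$th derivative is Hölder continuous with exponent $s-d$. Let $\mathcal F_s$ be the set of strictly positive probability densities in $C^s$.

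**Assumption A1.** The observations $Y_1,\dots,Y_n$ are iid with density $f\in\mathcal F_s$, CDF $F$, and $\tau$-quantile $Q_\tau$.

By a *posterior* we mean a sequence of Markov kernels from samples to distributions on $\mathbb R$. This includes the output of Bayes' rule for any priors, which may vary with $n$. It also includes empirical Bayes, fiducial, and bootstrap distributions. A draw has CDF $F^*$. The symbols $\mathrm P^*$ and $\mathrm E^*$ condition on the sample, while $\mathrm P$ and $\mathrm E$ average over both sample and draw.

Let $q_{\tau,\alpha}$ be the posterior $\alpha$-quantile of the $\tau$-quantile of $F^*$, so that $[q_{\tau,\alpha},\infty)$ is the usual $1-\alpha$ credible interval. Fix $\tau_0\in(0,1/2)$. The coverage error and the contraction risk are

$$\Delta_n(f)=\sup_{\tau_0\le\tau\le1-\tau_0}\ \sup_{0<\alpha<1}\big|\mathrm P(q_{\tau,\alpha}\le Q_\tau)-(1-\alpha)\big|,\qquad R_n(f)=\mathrm E\|F^*-F\|_{TV}.$$

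Here $\|\cdot\|_{TV}$ is the total variation norm, which is the $L^1$ distance between densities when they exist. A two-sided interval $[q_{\tau,\alpha},q_{\tau,\alpha'})$ has coverage error at most $2\Delta_n(f)$.

Define

$$H_n(t)=\mathrm P^*\big(F^*(t)\ge F(t)\big),\qquad \mathcal T=[Q_{\tau_0},Q_{1-\tau_0}].$$

Then $q_{\tau,\alpha}\le Q_\tau$ if and only if $H_n(Q_\tau)\ge\alpha$. Hence $\Delta_n(f)$ is the largest Kolmogorov distance, over $t\in\mathcal T$, between the sampling law of $H_n(t)$ and the uniform law.

**Definition 1.** A posterior is *root-$n$* at $f$ if $\|F^*-F\|_\infty=O_{\mathrm P}(n^{-1/2})$. It *has exponents* $(a,b)$ at $f$ if it is root-$n$ at $f$, $R_n(f)=O(n^{-a})$, and $\Delta_n(f)=O(n^{-b})$.

The root-$n$ condition asks only that draws estimate $F$ at the same rate as $F_n$. We consider $0<a\le s/(2s+1)$, the upper limit being the minimax exponent for density estimation. As in the classical theory of matching priors, the implied constants may depend on $f$.

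## 3 Results for arbitrary posteriors

**Theorem 1.** *Let Assumption A1 hold, with $0<a\le s/(2s+1)$ and $b>b_s(a)$. For any posterior, the set of $f\in\mathcal F_s$ at which it has exponents $(a,b)$ is meagre in the $C^s$ topology. In particular, its complement is dense in $\mathcal F_s$.*

The failure thus occurs at fixed, topologically typical densities, and is not produced by demanding uniformity in $f$.

The intuition is as follows. Add to $F$ a bump of width $h$ and height $h^{s+1}$, which the Hölder condition permits. Accurate coverage requires the posterior to follow the bump, so it must respond to the observations in a window of width $h$. Responding to that window puts noise of order $(nh)^{-1/2}$ into the density. A posterior with risk $n^{-a}$ cannot afford this when $h$ is much smaller than $n^{2a-1}$. It misses such bumps, at a cost of $\sqrt n\,h^{s+1}$ in coverage.

**Corollary 1.1.** *Suppose that at every $f\in\mathcal F_s$, a posterior is root-$n$ and has $R_n(f)=O(n^{-s/(2s+1)}[\log n]^C)$ for some $C$. Then, outside a meagre set of $f$, $\limsup_n n^b\Delta_n(f)=\infty$ for every $b>1/(4s+2)$.*

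This follows by applying Theorem 1 to rational pairs $(a,b)$ with $a$ close to $s/(2s+1)$.

## 4 Results for proper priors

**Theorem 2.** *Let Assumption A1 hold, with $0<a<s/(2s+1)$ and $0<b<b_s(a)$. There is a proper prior on densities on $[0,1]$, depending only on $(s,a,b)$, whose posterior has exponents $(a,b)$ at every $f\in\mathcal F_s$. Its credible bounds are first-order efficient: for fixed $\tau$ and $\alpha$,*

$$q_{\tau,\alpha}=Q_\tau+\frac{\tau-F_n(Q_\tau)+z_\alpha\sqrt{\tau(1-\tau)/n}}{f(Q_\tau)}+o_{\mathrm P}(n^{-1/2}). \tag{2}$$

The proof has two parts. First, we construct from noisy bin counts a smooth estimate of $F$ whose standardized error is normal to a prescribed order. As in Stein (1945), an auxiliary sample removes the dependence on nuisance parameters. Here it is used to generate a small noise term that cancels the unwanted cumulants.

Second, we make Bayes' rule carry out this procedure. The prior charges densities with tiny holes, and an observation falling in a hole eliminates the density. Rapidly decreasing prior weights make the first survivor dominate the posterior, and its position in the list encodes the noisy counts. The ingredients are related to stepwise Bayes rules (Hsuan, 1979), the fine-scale counterexample of Barron, Schervish, and Wasserman (1999), and probabilistic counting (Flajolet and Martin, 1985).

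**Corollary 2.1.** *For $0<a<s/(2s+1)$, the supremum of those $b$ for which some posterior has exponents $(a,b)$ at every $f\in\mathcal F_s$ is $b_s(a)$. It is unchanged if only fixed proper priors are allowed. In particular, some $b>1/2$ is attainable if and only if $a<s/(2s+2)$.*

This combines Theorems 1 and 2. Table 1 shows the boundary for $s=2$.

*Table 1: The boundary $b_2(a)=5/2-6a$*

| Contraction exponent $a$ | Coverage exponent | Benchmark |
|---|---|---|
| $2/5$ | $1/10$ | minimax density estimation |
| $1/3$ | $1/2$ | coverage rate of Rubin's method |
| $1/4$ | $1$ | classical probability matching |
| $1/6$ | $3/2$ | coverage rate proved for the CCBB |
| $a\downarrow0$ | $5/2$ | slow polynomial contraction |

When $s\le1$, there is a much simpler prior, provided it may depend on $n$. Divide $[0,1]$ into $k$ bins of width $h=1/k$. Draw independently

$$(p_0,p_1,\dots,p_k)\sim\mathrm{Dir}(1,n^{-4},\dots,n^{-4}),\qquad \zeta\sim N(0,n^2). \tag{3}$$

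The random distribution has three parts:

- For $j\ge2$, mass $p_j$ is uniform on bin $j$.
- Mass $p_1$ is distributed over the first bin as $h\Phi(Z+\zeta)$, with $Z\sim N(0,1)$.
- Mass $p_0$ is uniform on $[-1,0]$ if $\zeta>0$, and on $[1,2]$ otherwise.

Given bin counts $N_j$, the posterior makes the weights $\mathrm{Dir}(1,N_1+n^{-4},\dots,N_k+n^{-4})$. Independently, $\zeta$ is normal with precision $N_1+n^{-2}$, and

$$V\equiv\mathrm P^*(\zeta>0)=\Phi\Bigg(\frac{\sum_{Y_i\le h}\Phi^{-1}(Y_i/h)}{\sqrt{N_1+n^{-2}}}\Bigg). \tag{4}$$

**Theorem 3.** *Let Assumption A1 hold with $0<s\le1$, and let $n^{1/(2s+1)}\le k\le n/(\log n)^2$. The posterior from (3) is root-$n$, and for some $C$,*

$$R_n(f)=O\big(\sqrt{k/n}\big),\qquad \Delta_n(f)=O\big(\sqrt n\,k^{-1-s}[\log n]^C\big).$$

Taking $k=\lceil n^{1-2a}\rceil$ attains (1) up to logarithms, including at the minimax value of $a$. With $s=1$ and $k=\lfloor n/(\log n)^2\rfloor$, the coverage error is $n^{-3/2}$ times a power of $\log n$.

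The parameter $\zeta$ supplies the continuity correction. The true density is almost flat on the first bin, so $V$ is almost uniform under repeated sampling. It acts as the randomizer in the exact binomial limits of Stevens (1950), although it is an ordinary posterior probability.

## 5 Conclusion

For positive Hölder densities and root-$n$ posteriors, the best exponent for one-sided quantile coverage is a linear function of the contraction exponent. Fixed proper priors approach it. Thus high-order matching is compatible with coherent Bayesian updating, but not with rate-optimal density estimation.

Several questions remain. We have not determined the logarithmic factors on the boundary. The lower bound uses a range of quantiles and all nominal levels, so it does not address a single quantile, a single level, or two-sided intervals alone. The upper bounds concern each quantile separately, and make no claim about joint credible sets. Finally, it would be useful to have a computable prior that reaches the boundary when $s>1$.

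## A Proofs

### A.1 Proof of Theorem 1

**Reduction to a ball.** For an integer $M$, let $\mathcal G_M$ be the set of $f\in\mathcal F_s$ such that, for all $n\ge M$:

(a) $R_n(f)\le Mn^{-a}$;

(b) $\mathrm P(\|F^*-F\|_\infty\le Mn^{-1/2})\ge1/2$;

(c) $\mathrm P(F^*(t)>F(t))$ and $\mathrm P(F^*(t)<F(t))$ are both at most $1/2+Mn^{-b}$ whenever $\tau_0<F(t)<1-\tau_0$.

For $t\in\mathcal T$, the probability $\mathrm P(F^*(t)\ge F(t))=\int_0^1\mathrm P(H_n(t)\ge\alpha)\,d\alpha$ is within $\Delta_n(f)$ of $1/2$. Therefore each $f$ with exponents $(a,b)$ belongs to some $\mathcal G_M$.

For fixed $n$, convergence in $C^s$ implies total variation convergence of $F$ and of the joint law of sample and draw. So $R_n$ is continuous, the probability in (b) is upper semicontinuous, and those in (c) are lower semicontinuous. Thus $\mathcal G_M$ is closed in $\mathcal F_s$. Also, $\mathcal F_s$ is an open subset of a complete metric space, hence a Baire space. It suffices to show that $\mathcal G_M$ has empty interior. Suppose instead that it contains a ball around $f_0$.

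**Perturbations.** Choose $\gamma\in(1-2a,1)$ with $\gamma(s+1)-1/2<b$. Then $\gamma>1/(2s+1)$. Put $h=n^{-\gamma}$ and $A=c_0h^{s+1}$, so that $A\ll n^{-1/2}$.

Take a nondegenerate closed interval $J$ with $F_0(J)\subset(\tau_0,1-\tau_0)$. Let $\psi$ be smooth, compactly supported in $(0,1)$, and equal to one near $J$. Let $\omega$ be smooth and supported in $[-1,1]$, with $\omega(0)=1$. For $[t-h,t+h]\subset J$, define

$$F_{\lambda,i}(y)=F_0(y)+\lambda\psi(y)+iA\,\omega\big((y-t)/h\big),\qquad |\lambda|\le4Mn^{-1/2},\quad i\in\{0,1\}.$$

The derivative of the last term has $C^s$ norm at most $Cc_0$. For small fixed $c_0$ and large $n$, all these densities lie in $\mathcal G_M$.

Draw $\lambda$ uniformly from its range, and let $\mathrm P_i$ be the resulting joint law of $\lambda$, the sample, and $F^*$. Set

$$X=F^*(t)-F_0(t),\qquad X'=F^*(t+h)-F_0(t+h).$$

The law $\mathrm P_0$ does not depend on $t$, and $\psi$ is constant on $J$. Apply (a) to $c/h$ disjoint intervals $(t,t+h]$. For one of them,

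$$\mathrm E_0|X-X'|\le Chn^{-a}. \tag{5}$$

Fix this $t$.

The two perturbations of the density have disjoint supports. So under either $\mathrm P_i$, the conditional density $p(\lambda)$ of $\lambda$ given the sample and $F^*$ is proportional to $\prod_j[1+\lambda\psi'(Y_j)/f_0(Y_j)]$. With $S=n^{-1/2}\sum_j\psi'(Y_j)/f_0(Y_j)$, we have $|(\log p)'|\le\sqrt n(|S|+C)$. Hence, on the range of $\lambda$,

$$c\sqrt n\,e^{-8M|S|}\le p(\lambda)\le C\sqrt n\,(1+|S|). \tag{6}$$

Given $\lambda$, $S$ is a normalized sum of bounded iid variables and has mean $O(1)$. Under either law it is tight and is $\tilde O(1)$.

**Comparison.** Since $\lambda$ has a conditional density, the following events have no ties. By (c), each of

$$\mathrm P_0(X\le\lambda),\quad \mathrm P_0(X'\le\lambda),\quad \mathrm P_1(X\le\lambda+A),\quad \mathrm P_1(X'\le\lambda)$$

is within $Mn^{-b}$ of $1/2$. Writing $\chi=\mathbb 1\{X'\le\lambda\}-\mathbb 1\{X\le\lambda\}$, we obtain

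$$\mathrm P_1(\lambda<X\le\lambda+A)\le \mathrm E_1\chi-\mathrm E_0\chi+4Mn^{-b}. \tag{7}$$

By (b), with $\mathrm P_1$-probability at least $1/4$, both $|\lambda|\le2Mn^{-1/2}$ and $|X-A-\lambda|\le Mn^{-1/2}$. On this event, $[X-A,X]$ lies in the range of $\lambda$. With probability at least $1/8$, this inclusion holds together with $|S|\le C$. The left side of (7) equals $\mathrm E_1\int_{X-A}^Xp$, so by (6) it is at least $c\sqrt nA$.

For the right side, the likelihood ratio is

$$\mathcal L=\frac{d\mathrm P_1}{d\mathrm P_0}=\prod_j\Big[1+c_0h^s\omega'\big((Y_j-t)/h\big)/f_0(Y_j)\Big].$$

Under either law, $\log\mathcal L$ has summands of size $O(h^s)$, and has mean and variance $O(nh^{2s+1})\ll1$. Since $nh\gg1$, Bernstein's inequality gives $\mathcal L-1=\tilde O(\sqrt{nh}\,h^s)$ under both laws.

Next, $\chi\ne0$ only when $\lambda$ lies between $X$ and $X'$. By (5) and (6), $\mathrm E_0|\chi|=\tilde O(\sqrt n\,hn^{-a})$. Therefore

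$$|\mathrm E_1\chi-\mathrm E_0\chi|=\tilde O\big(\sqrt n\,h^{s+1}\cdot n^{-a}\sqrt{nh}\big)=o(\sqrt nA),$$

because $\gamma>1-2a$. Now (7) gives $n^{1/2-\gamma(s+1)}=O(n^{-b})$, contradicting the choice of $\gamma$. ∎

### A.2 Proof of Theorem 2

Choose $\gamma,a',\beta>0$ and an integer $K\ge2$ such that

$$\max\Big\{\frac1{2s+1},\frac{b+1/2}{s+1}\Big\}<\gamma<1-2a,\qquad a<a'<\frac{1-\gamma}2,$$

$$4\beta<\min\{1/4,\ 1/2-a'\},\qquad K>4b/\beta.$$

For an integer $\nu$, called the *level*, let $k=1/h$ and $1/\eta$ be the smallest powers of two exceeding $\nu^\gamma$ and $\nu^{a'}$. Put $\lambda=-1/\log(1-\eta)$ and $\delta=\nu^{-\beta}$. Uniformly over $n/(\log n)^2\le\nu\le n$,

$$h^s\ll(nh)^{-1/2}\ll\eta\ll n^{-a},\qquad \lambda n^{-1/2}+n^{-1/4}\ll\delta^4,\qquad \sqrt n\,h^{s+1}\ll n^{-b}. \tag{8}$$

In particular, $k\lambda^2\ll n$, $nh\eta\gg1$, and $n\eta\gg\sqrt n$. Divide $[0,1]$ into $k$ equal bins, with true probabilities $p_j$.

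#### Step 1: a procedure based on noisy counts

Split the sample, independently of its values, into a main part of size $n'$ and an auxiliary part of size $n-n'\asymp n\eta$. Let $N_j$ be the main bin counts. Let the $W_j$ be independent copies of $\log\mathcal E-\mathrm E\log\mathcal E$, where $\mathcal E$ is standard exponential. Their moment generating function is finite near zero. Consider these inputs:

- $\tilde N_j=N_j+\lambda W_j$ for $1\le j\le k$;
- $\tilde n^{(i)}=n'+\lambda W_{k+1+i}$ for $0\le i\le K$;
- the ordered list of bins of the auxiliary observations;
- two further independent standard uniform variables $U,U'$.

**Lemma 1.** *There is a rule, depending on $\nu$ but not on $n$ or $f$, that turns these inputs into Lipschitz functions $\hat F,\hat\sigma$ on $[0,1]$ with $\hat F(0)=\hat\sigma(0)=\hat\sigma(1)=0$ and $\hat F(1)=1$. Uniformly over the above range of $\nu$:*

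*(i) outside an event of negligible probability, the rule is well defined and $\|\hat F'-f\|_\infty+\|\hat\sigma'\|_\infty\ll\eta$;*

*(ii) $\sqrt n\|\hat F-F_n\|_\infty\to0$ and $\|\sqrt n\hat\sigma-\sqrt{F(1-F)}\|_\infty\to0$ in probability;*

*(iii) uniformly in $t\in\mathcal T$, the law of $[\hat F(t)-F(t)]/\hat\sigma(t)$ is within Kolmogorov distance $O(n^{-b})$ of $N(0,1)$.*

*These statements remain true if the real-valued inputs are perturbed by $O(\exp\{-n^c\})$.*

*Proof.* **Interpolation.** On each bin, interpolate the grid function $i/k\mapsto\mathbb 1\{j\le i\}$ by a polynomial of degree $d+1$. Use $d+2$ consecutive grid points that include the bin's endpoints, the same points for every $j$. Call the resulting continuous function $c_j(t)$. Then $|c_j|\le C$ and $|c_j'|\le Ck$, and on each bin at most $d+1$ of the $c_j$ are nonconstant.

Put $\mu_l(t)=\sum_jc_j(t)^lp_j$. The function $\mu_1$ interpolates $F$, so Taylor's theorem gives

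$$\|\mu_1-F\|_\infty=O(h^{s+1}),\qquad \|\mu_1'-f\|_\infty=O(h^s). \tag{9}$$

Let $\tilde N(t)=\sum_jc_j(t)\tilde N_j$, and let $I_i$ be the bin of observation $i$. Define

$$S_t=\tilde N(t)-\mu_1(t)\tilde N(1)=\sum_{i\text{ main}}[c_{I_i}(t)-\mu_1(t)]+\lambda\sum_{j\le k}[c_j(t)-\mu_1(t)]W_j.$$

This is a sum of independent centered variables. For $r\ge2$, its $r$th cumulant is

$$\kappa_r(t)=n'\,\mathrm{cum}_r(c_{I_1}(t))+\lambda^r\,\mathrm{cum}_r(W_1)\sum_j[c_j(t)-\mu_1(t)]^r.$$

This expression is affine in $n'$ and is a polynomial of degree at most $r$ in $\mu_1,\dots,\mu_r$, with known coefficients. Also, $\kappa_2=nF(1-F)+O(n^{1-c})$ uniformly in $t$.

**Unbiased cumulant estimates.** Divide the auxiliary list into groups $0,\dots,K$, each with $K$ blocks of a common size $m\asymp n\eta$. In group $i$, estimate $\kappa_r$ for $2\le r\le K$ as follows. Replace $n'$ by $\tilde n^{(i)}$, and replace the factors $\mu_l$ of each monomial by sample means from different blocks. The estimates $\hat\kappa_r^{(i)}$ are unbiased, independent across $i$, and independent of $S_t$.

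Since $mh\gg1$, each block has $O(mh)$ observations in each bin, outside an event of negligible probability. The block means and their $t$-derivatives are then bounded. Hoeffding's inequality on a grid shows that their errors are $\tilde O(m^{-1/2})$ uniformly in $t$. Consequently, uniformly in $t$,

$$|\hat\kappa_r^{(i)}|+|\partial_t\hat\kappa_r^{(i)}|=\tilde O(n\lambda^{r-2}),\qquad \hat\kappa_2^{(i)}-\kappa_2=\tilde O(n^{3/4}). \tag{10}$$

Let $\chi$ be the piecewise linear cutoff that vanishes within $1/\log\nu$ of $\{0,1\}$ and equals one at distance at least $2/\log\nu$. Put $v=\hat\kappa_2^{(0)}$. Condition on an outcome of group $0$ satisfying (10). On the support of $\chi$, we then have $v\ge cn/\log n$.

**Cancelling noise.** On the support of $\chi$, define target cumulants

$$\theta_1=0,\qquad \theta_2=1-\frac{\kappa_2/v-1}{\delta^2},\qquad \theta_r=-\frac{\kappa_r}{\delta^rv^{r/2}}\quad(3\le r\le K).$$

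Substituting $\hat\kappa^{(i)}_r$ for $\kappa_r$, for $1\le i\le K$, gives $K$ independent unbiased estimates of this vector. By (8) and (10), the vector and its estimates are within $O(\delta)$ of $(0,1,0,\dots,0)$. The estimates have $t$-derivatives $\tilde O(\delta^{-2})$.

Let $M_1,\dots,M_K$ be the moments corresponding to $\theta$, and let $M_r^0$ be the standard normal moments. Each $M_r$ is a polynomial in $\theta$ of degree at most $K$. Using different groups for different factors gives unbiased estimates $\hat M_r$.

Fix a density $g_0$ on a compact interval, bounded away from zero there, with moments $M_1^0,\dots,M_K^0$. To obtain one, start with the $(K+1)$-point Gauss–Hermite rule. Spread each atom slightly, add a small uniform component, and correct the weights using invertibility of the Vandermonde matrix. On the same interval, take polynomials $\psi_r$ with $\int x^l\psi_r(x)\,dx=\mathbb 1\{l=r\}$ for $0\le l\le K$. Set

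$$g_t=g_0+\sum_{r=1}^K(M_r-M_r^0)\psi_r,\qquad \hat g_t=g_0+\sum_{r=1}^K(\hat M_r-M_r^0)\psi_r.$$

For large $n$, $g_t$ is a density with cumulants $\theta_1,\dots,\theta_K$. Outside an event of negligible probability, every $\hat g_t$ is also a density, bounded below by a constant. Let $J_t$ be its $U$-quantile, or zero if it is not a density. Then $J_t$ is bounded and $\partial_tJ_t=\tilde O(\delta^{-2})$.

We have $\mathrm E\hat g_t=g_t$, and $\hat g_t$ has polynomially bounded second moments. By Cauchy–Schwarz on the exceptional event, the law of $J_t$ is within negligible total variation distance of $g_t$. It is independent of $S_t$.

With $Z_0=\Phi^{-1}(U')$, define

$$\hat F(t)=\frac{\tilde N(t)+\chi(t)\sqrt{v(t)}\,(\delta J_t+\sqrt\delta Z_0)}{\tilde N(1)},\qquad \hat\sigma(t)=\frac{\chi(t)\sqrt{v(t)(1+\delta+\delta^2)}}{\tilde N(1)}.$$

**Proof of (i).** Bernstein's inequality gives $\tilde N_j=n'p_j+\tilde O(\sqrt{nh})$ and $\tilde N(1)=n'+\tilde O(\lambda\sqrt k)$. Hence $\tilde N'(t)/\tilde N(1)=\mu_1'(t)+\tilde O((nh)^{-1/2})$ uniformly. The rest of $\hat F'$ is $\tilde O(n^{-1/2}\delta^{-1})$, and $\hat\sigma'=\tilde O(n^{-1/2})$. Now use (8) and (9).

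**Proof of (ii).** The following bounds are uniform in $t$. The $W$-sum in $S_t$ is $\tilde O(\lambda\sqrt k)$. Replacing $c_{I_i}(t)-\mu_1(t)$ by $\mathbb 1\{Y_i\le t\}-F(t)$ changes the other sum by $\tilde O(\sqrt{nh})$, since only a bounded number of bins is affected. Omitting the auxiliary sample changes the empirical CDF by $\tilde O(\sqrt{\eta/n})$. The added noise in $\hat F$ is $\tilde O(\sqrt{\delta/n})$. Together with (9), these prove the first claim. The second follows from (10) and the formula for $\kappa_2$.

**Proof of (iii).** For large $n$, $\chi=1$ on $\mathcal T$, and

$$\frac{\hat F(t)-\mu_1(t)}{\hat\sigma(t)}=\frac{T}{\sqrt{1+\delta+\delta^2}},\qquad T=\frac{S_t}{\sqrt v}+\delta J_t+\sqrt\delta Z_0.$$

At negligible cost, give $J_t$ the density $g_t$. For $|x|\le\delta^{-3/4}$, expand to order $K$ the log characteristic function of each independent summand. The remainders total

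$$O\big((\lambda/\sqrt n)^{K-1}|x|^{K+1}+|\delta x|^{K+1}\big)=O(|\delta x|^{K+1}).$$

By the choice of $\theta$, the terms of orders $3,\dots,K$ cancel, and the variances sum to $1+\delta+\delta^2$. Thus, on this range,

$$\big|\mathrm Ee^{ixT}-e^{-(1+\delta+\delta^2)x^2/2}\big|\le C|\delta x|^{K+1}.$$

For larger $|x|$, both characteristic functions are bounded by $e^{-\delta x^2/2}$. Fourier inversion gives Kolmogorov distance $O(\delta^{(K+1)/4})=O(n^{-b})$. Replacing $\mu_1$ by $F$ costs $O(\sqrt n\,h^{s+1})$, by (9).

Finally, the size bounds used for (i) and (ii) are unaffected by the stated perturbations. Outside an event of negligible probability, $\hat F(t)$ and $\hat\sigma(t)$ are locally Lipschitz in $(\tilde N_j,\tilde n^{(i)},U,Z_0)$ with polynomially bounded constants. Also, $|Z_0|\le\log n$ there, so the perturbation of $U'$ changes $Z_0$ negligibly. This preserves (iii). ∎

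#### Step 2: the prior

A *digit set* of measure $2^{-r}$ is the set of $y\in[0,1]$ for which $r$ specified binary digits are zero. For each level $\nu$ above a large constant, choose digit sets

- $A_\nu$, with measure in $[1/\nu,2/\nu)$;
- $B_\nu$, with measure $2^{-\nu}$;
- $C_\nu$ and $D_{\nu jm}$, each with measure $\eta$, for $1\le j\le k+K+1$ and $1\le m\le2^\nu$.

Also specify $2\nu$ further digits, called the *tag* of $y$. All these objects, across all levels, use disjoint digit positions. Those at level $\nu$ use positions beyond $\nu$. Let $\mathcal I_j$ be bin $j$ for $j\le k$, and $[0,1]$ for $j>k$.

A *label* is a tuple $\iota=(\nu,\mathcal S,m_1,\dots,m_{k+K+1})$, where $\mathcal S$ is a set of (bin, tag) pairs and $1\le m_j\le2^\nu$. Its *hole* is

$$O_\iota=A_\nu\ \cup\ \{y\in C_\nu:(\text{bin},\text{tag})(y)\notin\mathcal S\}\ \cup\ \bigcup_j\big[(\mathcal I_j\setminus C_\nu)\cap D_{\nu jm_j}\big].$$

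Call the dyadic intervals of length $2^{-\nu}$ *cells*. The hole occupies at most a fraction $2/\nu+(K+3)\eta\le1/2$ of each cell. Within a cell it is independent of $B_\nu$ under Lebesgue measure.

A label supplies inputs for Lemma 1. The numbers $\lambda(\log m_j-\mathrm E\log\mathcal E)$ serve as the $\tilde N_j$ and $\tilde n^{(i)}$. The elements of $\mathcal S$, ordered by their first $\nu$ tag digits, give the auxiliary list. The last $\nu$ tag digits of the first two elements give $U$ and $U'$. Apply the rule to obtain $\hat F$ and $\hat\sigma$. If it is undefined, or if

$$1/\log\nu\le\hat F'\le\log\nu,\qquad |\hat\sigma'|\le\eta/(\log\nu)^2 \tag{11}$$

fails, use $\hat F(t)=t$ and $\hat\sigma=0$ instead.

For $|z|\le\log\nu$, the function $G_z=\hat F+z\hat\sigma$ is a CDF with $|G_z'-\hat F'|\le\eta\hat F'$. Define a density $f_{\iota,z}$ cell by cell, identifying CDFs with their measures. In a cell $E$, spread mass $(1-\eta)\hat F(E)$ uniformly over $E\setminus O_\iota$. Spread the remaining mass $G_z(E)-(1-\eta)\hat F(E)$ uniformly over $(E\cap B_\nu)\setminus O_\iota$. Then:

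1. $f_{\iota,z}$ vanishes on $O_\iota$ and lies in $[4^{-\nu},4^\nu]$ elsewhere.
2. Outside $B_\nu$, it does not depend on $z$.
3. Its CDF is uniformly within $2^{1-\nu}\log\nu$ of $G_z$.
4. It is within $C\eta$ in $L^1$ of the function obtained by averaging $\hat F'$ over cells.

Each level has finitely many labels. List all labels by increasing level and, within a level, by increasing $|\mathcal S|+\sum_jm_j$. Give them probabilities satisfying $w_i=2^{-5\nu^3}w_{i-1}$, where $\nu$ is the level of the $i$th label. The prior draws a label, then draws $z$ from $N(0,1)$ truncated to $[-\log\nu,\log\nu]$, and returns $f_{\iota,z}$.

#### Step 3: the posterior

Averaging $f$ over dyadic intervals of length $2^{-\lfloor\sqrt n\rfloor}$ changes the law of the sample negligibly in total variation. It leaves the bin probabilities at levels $\nu\le n$ unchanged. We may therefore treat all digits assigned to levels at least $\sqrt n$ as fair coins, independent of each other and of these bins.

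Outside an event of negligible probability, every $A_\nu$ with $\nu<n/(\log n)^2$ contains an observation. For $n/2\le\nu\le n$, the sets $A_\nu$ are empty of observations independently, each with probability bounded below. Let $\nu$ now denote the first level at least $\sqrt n$ for which $A_\nu$ contains no observation. Outside an event of negligible probability, it is the first such level overall and lies in $[n/(\log n)^2,n]$. Condition on $\nu$, which leaves the bins and the other level-$\nu$ digits independent.

Call the observations in $C_\nu$ auxiliary and the rest main. Their numbers have the orders required in Step 1. A label *survives* if its hole contains no observation. The first survivor has level $\nu$, and its set $\mathcal S$ consists of the pairs occupied by auxiliary observations. Its index $m_j$ is the first $m$ for which $\mathcal I_j\cap D_{\nu jm}$ contains no main observation, provided these indices exist.

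Given the main counts, and before truncation at $2^\nu$, the $m_j$ are independent geometric variables. Their success probabilities are $(1-\eta)^{N_j}=e^{-N_j/\lambda}$, where $N_j=n'$ for $j>k$. Represent them as

$$m_j=\Big\lceil\mathcal E_j\big/\big[-\log(1-e^{-N_j/\lambda})\big]\Big\rceil$$

with independent standard exponentials $\mathcal E_j$. Outside an event of negligible probability, $1\ll N_j/\lambda\ll\nu$ and $|\log\mathcal E_j|\le(\log n)^2$. Then $m_j\le2^\nu$ and

$$\lambda\log m_j=N_j+\lambda\log\mathcal E_j+O(\exp\{-n^c\}).$$

With the same qualification, the first halves of the auxiliary tags are distinct, and so give a uniformly random ordering. The second halves give independent uniforms to precision $2^{-\nu}$. Thus the first survivor supplies the inputs of Lemma 1, up to the permitted perturbation. By part (i), condition (11) holds.

Let the first survivor have position $i$. Consider a later label at position $i'$ and level $\nu'\ge\nu$. By property 1 and $n\le\nu^2$, its marginal likelihood is at most $4^{n(\nu+\nu')}\le2^{4\nu'^3}$ times that of the first survivor. Its prior odds are at most $2^{-5\nu'^3}2^{-(i'-i-1)}$. Summing over $i'$, all later labels together have posterior probability at most $2^{1-\nu^3}$. Earlier labels have posterior probability zero.

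With probability at least $1-n2^{-\nu}$, no observation lies in $B_\nu$. By property 2, the posterior of $z$ given the first survivor then equals its prior. Property 3 now gives, uniformly in $t\in\mathcal T$ and outside an event of negligible probability,

$$H_n(t)=\Phi\big([\hat F(t)-F(t)]/\hat\sigma(t)\big)+\text{a negligible term}.$$

Lemma 1(iii) yields $\Delta_n(f)=O(n^{-b})$. Property 4 and Lemma 1(i) yield $R_n(f)=O(n^{-a})$, since total variation loss is bounded on the exceptional event. Lemma 1(ii) yields the root-$n$ property.

Finally, for fixed $x$, parts (i) and (ii) show that the posterior probability of $F^*(Q_\tau+x/\sqrt n)\ge\tau$ is

$$\Phi\Bigg(\frac{\sqrt n[F_n(Q_\tau)-\tau]+xf(Q_\tau)}{\sqrt{\tau(1-\tau)}}\Bigg)+o_{\mathrm P}(1).$$

The posterior probability is monotone in $x$, so inversion gives (2). ∎

### A.3 Proof of Theorem 3

**Contraction.** Binomial and Dirichlet variances show that the expected $\ell^1$ error of the bin weights is $O(\sqrt{k/n})$. Flattening $f$ within bins costs $O(h^s)$, and the first and outer cells cost $O(h)$. Both are $O(\sqrt{k/n})$ in the stated range of $k$.

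At grid points, $F^*-F$ is uniformly $O_{\mathrm P}(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality and Kolmogorov's maximal inequality for the gamma representation of the weights. Linear interpolation adds $O(h^{1+s})$. The first bin adds $O(p_1|\zeta|)$ for the drawn $p_1$ and $\zeta$, where $\zeta=O_{\mathrm P}((nh)^{-1/2}+h^s)$. Both terms are $o_{\mathrm P}(n^{-1/2})$, so the posterior is root-$n$.

**Reduction to a binomial pivot.** All $N_j$ are positive outside an event of negligible probability. Deleting $n^{-4}$ from the posterior Dirichlet parameters then changes the posterior by $O(n^{-3})$ in total variation, and we do so.

Fix $t\in\mathcal T$, with $\tau=F(t)$. Let $t$ lie at relative position $u\in[0,1]$ in a bin with true probability $p$ and count $N$. For large $n$ this is not the first bin. Let $m=n-N$, and let $L$ be the count to the left of the bin. Given $N$, $L\sim\mathrm{Bin}(m,\rho)$, where $\rho$ is the corresponding conditional probability and is bounded away from zero and one. We may assume $N\le Cnh$.

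By Dirichlet aggregation, $F^*(t)=(1-p^*)\rho^*+up^*$, where $p^*\sim\mathrm{Beta}(N,m+1)$ is independent of $\rho^*$. The CDF $I$ of $\rho^*$ is that of the mixture

$$V\,\mathrm{Beta}(L+1,m-L)+(1-V)\,\mathrm{Beta}(L,m+1-L).$$

With $o^*=p^*/(1-p^*)$,

$$1-H_n(t)=\mathrm E^*I\big(\tau+(\tau-u)o^*\big). \tag{12}$$

Given the counts, the relative positions in the first bin are iid with density $1+O(h^s)$. A Hellinger bound and (4) show that $V$ is within Kolmogorov distance $O(\sqrt{nh}\,h^s+n^{-2})$ of uniform. For fixed $N$, the expression (12) is monotone in $L+V$. The event $H_n(t)\ge\alpha$ therefore depends on $V$ for at most one value of $L$, and that value has probability $O(n^{-1/2})$. Replacing $V$ by an independent uniform variable costs $O(h^{s+1/2})=O(\sqrt n\,h^{1+s})$.

After this replacement, the beta–binomial identity shows that $I(\rho)$ is the randomized binomial tail probability. It is exactly uniform given $N$. Put

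$$\varsigma=\sqrt{\rho(1-\rho)/m},\qquad r(y)=\Phi^{-1}\big(I(\rho+\varsigma y)\big),\qquad Z=r(0).$$

Then $Z\sim N(0,1)$ given $N$. At cost $O(n^{-2})$, restrict to $|Z|\le2\sqrt{\log n}$.

**Expansion of the pivot.** We claim that, for $|y|\le1$ and a bounded coefficient $c_\rho$ depending only on $\rho$,

$$r(y)=Z+y\big(1+c_\rho Z/\sqrt m\big)+\tilde O\big(|y|/n+y^2/\sqrt n\big). \tag{13}$$

Put $w=(L/m-\rho)/\varsigma$, so that $|w|\le\log n$ outside an event of negligible probability. The density of $\rho^*$ is proportional to

$$x^L(1-x)^{m-L}\Big[\frac{V(m-L)}{1-x}+\frac{(1-V)L}x\Big].$$

At $x=\rho+\varsigma y$, write $e=y-w$. For $|e|\le(\log n)^2$, Taylor expansion gives the log density, up to an additive constant, as

$$-e^2/2+m^{-1/2}(c_1e^3+c_2we^2+c_3e)+\tilde O(1/n).$$

The coefficients are bounded. The first two depend only on $\rho$, and the third on $(\rho,V)$. By beta tail bounds, the mass outside this range is $O(\exp\{-c(\log n)^4\})$. Define

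$$r_0(y)=e-m^{-1/2}(c_1e^2+c_2we+2c_1+c_3).$$

The logarithm of $\phi(r_0)r_0'$ has the same expansion, up to an additive constant. After normalization, the posterior density of $y$ is therefore $\phi(r_0)r_0'\,[1+\tilde O(1/n)]$ on this range.

For $|y|\le1$, integrating over each tail shows that $I$ and $1-I$ equal $\Phi(r_0)$ and $1-\Phi(r_0)$ with relative error $\tilde O(1/n)$. Hence $r=r_0+\tilde O(1/n)$. Dividing the density by $\phi(r)$ gives $r'=r_0'\,[1+\tilde O(1/n)]$. Since $w=-Z+\tilde O(n^{-1/2})$, integrating $r'$ from zero proves (13).

**Averaging over the bin.** The true fraction of the bin's mass to the left of $t$ is $u+O(h^s)$. With $o=p/(1-p)$, this gives $\rho=\tau+(\tau-u)o+O(h^{1+s})$. Thus (12) equals $\mathrm E^*\Phi(r(y^*))$, where

$$y^*=(\tau-u)(o^*-o)/\varsigma+O(\sqrt n\,h^{1+s})=\tilde O(\sqrt h).$$

Let $\xi$ and $v$ be the posterior mean and variance of $y^*$, both functions of $N$ alone. Because $h\ge1/n$, the remainder in (13) at $y^*$ is $\tilde O(h^{3/2})$. A second-order expansion of $\Phi$ gives

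$$\Phi^{-1}(1-H_n(t))=\xi+Z\big(1+c_\rho\xi/\sqrt m-v/2\big)+\tilde O(h^{3/2}).$$

Apart from the remainder, the right side is normal given $N$. Uniformly in $z$, its conditional CDF is

$$\Phi(z)+\phi(z)\Big[-\xi\big(1+c_\rho z/\sqrt n\big)+z(v-\xi^2)/2\Big]+\tilde O(h^{3/2}). \tag{14}$$

The beta-prime moments are $\mathrm E^*o^*=N/m$ and $\mathrm{Var}^*o^*=Nn/[m^2(m-1)]$. With $\Gamma=(\tau-u)/\sqrt{\rho(1-\rho)}$, they yield

$$\xi=\frac{\Gamma(N-np)}{(1-p)\sqrt m}+O(\sqrt n\,h^{1+s}),\qquad v=\frac{\Gamma^2Nn}{m(m-1)}.$$

Now average over $N\sim\mathrm{Bin}(n,p)$, on the event $N\le Cnh$. Both $v$ and $\xi^2$ have leading expectation $\Gamma^2p$, and

$$\mathrm E\xi=O\big(h/\sqrt n+\sqrt n\,h^{1+s}\big),\qquad \mathrm E(v-\xi^2)=O\big(h^2+\sqrt n\,h^{1+s}\big).$$

By (14), $\Delta_n(f)=\tilde O(h^{3/2}+\sqrt n\,h^{1+s})$. Since $s\le1$ and $nh\ge1$, the first term is bounded by the second. ∎
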